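\documentclass[manuscript,nonacm]{acmart}
\usepackage{mathtools,booktabs}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\DI}{\mathsf{DI}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rbar}{\overline{R}}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{Beyond a Single Reference: Tight Bounds on Model Multiplicity for Any Number of Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Model multiplicity means that classifiers of nearly equal accuracy can decide many cases differently. H\"oltgen and Oliver showed that a classifier within $\eps$ of the optimal accuracy differs from the Bayes classifier on at most a share $D(\eps)$ of the population, where $D$ is determined by the distribution of the label probabilities. Their bound compares one model with one reference. We give the tight bound for any number $M$ of references. It equals $D(\eps)$ for $M=1$ and falls exponentially fast to $D(2\eps)/2$, which can be half as large and which a single randomised reference attains. For every distribution on $N$ inputs and every target disagreement, we determine the number of references needed up to a factor polynomial in $N$. We also characterise how often several models with individual accuracy tolerances can jointly depart from the Bayes classifier, which yields the tight bound on their pairwise disagreement. Finally, we obtain the tight bound for unaware models with limited disparate impact.
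\end{abstract}

\maketitle

\section{Introduction}

When a predictive model informs decisions about credit, employment or public services, its accuracy is often the main reason given for using it. Yet accuracy rarely singles out one model. The near-optimal models, known collectively as the \emph{Rashomon set}, may treat the same person differently \cite{breiman2001,marx2020}. This creates room for less discriminatory alternatives \cite{black2024}, and it also limits what an audit of one model can say about the others.

H\"oltgen and Oliver \cite[Proposition~2]{holtgen2025} quantified this effect. They showed that a classifier that loses at most $\eps$ in accuracy disagrees with the Bayes classifier on at most a share $D(\eps)$ of the population, for an explicit function $D$. As long as the comparison is with the Bayes classifier and only the distribution of the label probabilities is known, this is the best possible bound.

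An auditor, however, is free to choose the point of comparison and may inspect several models. We therefore ask how well $M$ \emph{reference} classifiers can represent the whole Rashomon set, in the sense that every good model is close to one of them. The bound $D(\eps)$ is the answer for $M=1$, and the cardinality of the Rashomon set \cite{dai2025} is the number of references at which the disagreement reaches zero. We describe the entire range between these two points. We also ask how much $M$ good models can disagree among themselves.

We make four \textbf{contributions}:
\begin{itemize}
\item We derive the tight bound $D_M(\eps)$ for $M$ references. It satisfies $D_1=D$ and is within a factor $1/(1-2^{-M})$ of $D(2\eps)/2$. A single randomised reference attains $D(2\eps)/2$.
\item For every distribution on $N$ inputs and every target disagreement, we show that a simple counting bound gives the number of references needed up to a factor $(3N)^8$. For equally weighted inputs, a constant share of which are close to the decision threshold, we also find the order of the deviation from $D(2\eps)/2$.
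\item We characterise the joint disagreement of $M$ models with individual tolerances. The one-model and two-model bounds of \cite{holtgen2025} are the cases $M=1$ and $M=2$.
\item We extend the tight bound for $M$ references to models that ignore the protected attribute and respect a limit on disparate impact.
\end{itemize}

The paper has the following \textbf{structure}. Section~\ref{s:related} reviews earlier work. Section~\ref{s:ref} gives the bounds for several references, and Section~\ref{s:finite} sharpens them on finite data. Section~\ref{s:many} treats several competing models. Section~\ref{s:fair} turns to unawareness and disparate impact, and Section~\ref{s:concl} concludes. The proofs are collected in Appendix~\ref{app:proofs}.

\section{Related work}
\label{s:related}

\subsection{Model multiplicity and less discriminatory alternatives}

Marx et al.\ \cite{marx2020} measure multiplicity by the largest disagreement between a good model and a baseline. Black et al.\ \cite{black2022} bound this quantity for the Bayes baseline when all label probabilities are bounded away from $1/2$. H\"oltgen and Oliver \cite{holtgen2025} remove that assumption, prove tightness, and add a bound for pairs of non-optimal models. Theirs is the closest work to ours.

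Dai et al.\ \cite{dai2025} view the unconstrained Rashomon set as the solution set of a knapsack constraint, as we do. They derive its asymptotic size and show how to find its fairest member; see \cite{coston2021} for a search within a given model class. Singh and Castillo \cite{singh2026} bound the mean pairwise disagreement of a finite pool of models in terms of its mean error rate. Their bound is tight when nothing else is known, and we compare with it in Section~\ref{s:many}.

\subsection{Covering codes and discrepancy}

In coding theory, a knapsack solution set is called an ellipsoid in Hamming space. Pinsker \cite{pinsker2000} studied the logarithmic asymptotics of its size. Dumer, Pinsker and Prelov \cite{dumer2002a,dumer2002b} found the leading asymptotic term of the logarithm of its covering number in the ordinary Hamming distance. For a Hamming ball, the covering number is known up to a polynomial factor \cite{vereshchagin2010}. Our Proposition~\ref{prop:volume} reaches this precision for every knapsack constraint, every radius and every weighting of the distance. Its proof starts from the optimal reproduction distributions of rate--distortion theory \cite{berger1971} and merges them by Shtarkov's normalisation \cite{shtarkov1987}.

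Covering the whole Boolean cube with few balls is a form of the discrepancy problem solved by Spencer \cite{spencer1985}. Proposition~\ref{prop:second} carries his rates over to Rashomon sets. It relies on the partial colouring lemma of Lovett and Meka \cite{lovett2015} and on the classical Hadamard and random constructions \cite{spencer1985,alon2016}. Section~\ref{s:many} uses majorisation \cite{marshall2011} and the double counting behind the Plotkin and Johnson bounds \cite{plotkin1960,johnson1962}.

\section{The Bayes classifier need not be the best reference}
\label{s:ref}

Let $P$ be a distribution of $(X,Y)$ on $\XX\times\{0,1\}$, empirical or not. Write $\mu$ for the distribution of $X$, put $p(x)=P(Y=1\mid X=x)$, and fix a Bayes classifier $B$. We call $w(x):=|2p(x)-1|$ the \emph{margin} of $x$.

A possibly randomised classifier $F:\XX\to[0,1]$ overturns $B$ with probability $q_F:=|F-B|$. Its loss in accuracy and its probability of disagreeing with an independently randomised classifier $G$ are
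\begin{equation}\label{eq:basic}
Acc(B)-Acc(F)=\EE[wq_F],\qquad d(F,G)=\EE[q_G+q_F(1-2q_G)].
\end{equation}
The Rashomon set $R_\eps$ consists of the deterministic classifiers with $\EE[wq_F]\le\eps$. We write $\Rbar_\eps$ when randomised ones are included. Unless stated otherwise, $\eps>0$.

The bound of \cite[Proposition~2]{holtgen2025} says that $d(F,B)\le D(\eps)$ on $R_\eps$, where
\begin{equation}\label{eq:D}
D(\eps):=\max\{\EE[q]:0\le q\le1,\ \EE[wq]\le\eps\}
=\min_{\theta\ge0}\{\theta\eps+\EE[(1-\theta w)_+]\}.
\end{equation}
The maximum is reached by overturning decisions in order of increasing margin, which gives their formula, capped at $1$. The second expression is the Lagrange dual. The maximum also defines $D(0)$.

Our object of study is the \emph{radius} of the Rashomon set with $M$ references,
\begin{equation}
r_M(\eps):=\inf_{C_1,\dots,C_M}\ \sup_{F\in R_\eps}\ \min_{j\le M}d(F,C_j),
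\end{equation}
where the $C_j$ range over all deterministic classifiers. In this notation, the known bound is $r_1(\eps)\le D(\eps)$.

\subsection{General case}

We start with one randomised reference. Put
\[
c_\theta(x):=\tfrac12(1-\theta w(x))_+,
\]
and let $\theta^*$ attain the minimum in (\ref{eq:D}) at tolerance $2\eps$. Let $C^*$ overturn $B$ with probability $c_{\theta^*}$. It thus replaces the jump of $B$ at $p=1/2$ by a linear ramp.

\begin{proposition}[Optimal Reference]\label{prop:centre}
The classifier $C^*$ belongs to $\Rbar_\eps$, and
\[
d(F,C^*)\le\tfrac12D(2\eps)\qquad\text{for all }F\in\Rbar_\eps.
\]
Conversely, there is a $G\in\Rbar_\eps$ with $d(G,C)\ge\frac12D(2\eps)$ for every classifier $C$.
\end{proposition}

Since $D$ is non-negative, non-decreasing and concave,
\[
\tfrac12D(\eps)\le\tfrac12D(2\eps)\le D(\eps).
\]
The improvement on $D(\eps)$ is strict unless $D(b)$ is proportional to $b$ on $[0,2\eps]$. It approaches a factor of two as $\eps\to0$ if a positive share of the inputs has $p(x)=1/2$.

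A few \textbf{deterministic references} achieve almost the same. For a probability vector $\alpha\in\RR^M$, let $\Sigma(\alpha):=\{\sum_{j\in J}\alpha_j:J\subseteq\{1,\dots,M\}\}$ be its set of subset sums, and define
\begin{equation}\label{eq:DM}
D_M(\eps):=\inf_{\theta\ge0,\ \alpha}\Big\{\theta\eps+\EE\big[c_\theta+\operatorname{dist}(c_\theta,\Sigma(\alpha))\big]\Big\}.
\end{equation}

\begin{proposition}[Tight Bound for $M$ References]\label{prop:M}
For every $P$ and $M\ge1$,
\[
r_M(\eps)\le D_M(\eps),
\]
with equality whenever $\mu$ has no atoms. Moreover, $D_1=D$ and
\begin{equation}\label{eq:sandwich}
\frac{D(2\eps)}2\le D_M(\eps)\le\frac{D(2\eps)}{2(1-2^{-M})}.
\end{equation}
\end{proposition}

Every distribution of $p(X)$ can be realised with an atomless $\mu$. Hence no smaller bound than $D_M$ follows from that distribution alone. For $M=1$ we recover the result of \cite{holtgen2025}, and we learn that on atomless spaces no other single deterministic reference does better than $B$.

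\subsection{Special case: Uniform label probabilities}

The exponential rate in (\ref{eq:sandwich}) cannot be improved in general.

\begin{example}\label{ex:uniform}
Let $p(X)$ be uniform on $[0,1]$ and $\eps\le1/32$. Then
\[
D_M(\eps)=\sqrt{\frac{\eps}{1-2^{-M}}}.
\]
At $\eps=1\%$, the bound of \cite{holtgen2025} is $14.1\%$. Two references give $11.5\%$, three give $10.7\%$, and $C^*$ gives $10\%$.
\end{example}

\section{Multiplicity on finite data}
\label{s:finite}

Without atoms, no finite number of references gets below $D(2\eps)/2$. On a finite dataset the radius eventually falls to zero, at a speed that the distribution of $p(X)$ alone does not determine. In this section, $\XX=\{1,\dots,N\}$. The inputs have arbitrary masses $\mu_i>0$ and are sorted so that $w_1\le\dots\le w_N$.

\subsection{General bounds for every radius}

For $\delta\ge0$, let $\NN(\eps,\delta):=\min\{M:r_M(\eps)\le\delta\}$ be the number of references needed for radius $\delta$. With $[k]:=\{1,\dots,k\}$, define
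\[
A_k:=\#\Big\{S\subseteq[k]:\sum_{i\in S}\mu_iw_i\le\eps\Big\},\qquad
V_k:=\#\Big\{S\subseteq[k]:\sum_{i\in S}\mu_i\le\delta\Big\}.
\]
There are $A_k$ good models that overturn $B$ only among the $k$ most uncertain inputs, and each reference is within $\delta$ of at most $V_k$ of them. Up to a polynomial factor, this is the only obstruction.

\begin{proposition}[Number of References]\label{prop:volume}
For every distribution on $N$ inputs, every $\eps>0$ and every $\delta\ge0$,
\begin{equation}\label{eq:volume}
\max_{0\le k\le N}\frac{A_k}{V_k}\ \le\ \NN(\eps,\delta)\ \le\ (3N)^8\max_{0\le k\le N}\frac{A_k}{V_k}.
\end{equation}
\end{proposition}

The number $\NN(\eps,\delta)$ can be as large as $2^N$. The proposition gives its logarithm up to an additive $8\log(3N)$, uniformly in the masses, the margins, the tolerance and the radius. The counts need not be found by enumeration, because the following step of the proof approximates them by one-dimensional convex problems.

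\begin{lemma}\label{lem:count}
Let $a_1,\dots,a_k,b\ge0$ with $k\le N$, and let $A$ be the number of sets $S\subseteq[k]$ with $\sum_{i\in S}a_i\le b$. Then
\[
A\le\inf_{\gamma\ge0}\ e^{\gamma b}\prod_{i\le k}(1+e^{-\gamma a_i})\le4N^2A.
\]
\end{lemma}

\subsection{Sharper bounds for few references}

A polynomial factor matters when $M$ is itself polynomial in $N$. The next result covers this range as well. For $m,n\ge1$, let
\[
g(m,n):=\min\Big\{n,\ \sqrt{\min(m,n)\,\log(e+m/n)}\Big\}.
\]

\begin{proposition}[Finite-Data Correction]\label{prop:second}
There is an absolute constant $K$ such that the following hold.
\begin{enumerate}
\item[(a)] For every $M\ge1$,
\[
r_M(\eps)\ge D_M(\eps)-K\,g(M,N)\max_i\mu_i.
\]
\item[(b)] Suppose that all masses equal $1/N$ and that $n\ge1$ inputs satisfy $\theta^*w_i\le1/2$. Then for every $M\ge K\log(2N)$,
\[
\frac{g(M,n)}{KN}\ \le\ \frac{D(2\eps)}2-r_M(\eps)\ \le\ \frac{K\,g(M,N)}N.
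\]
\end{enumerate}
\end{proposition}

When $n$ is a constant share of $N$, the two sides of (b) match up to constants. The gain over $D(2\eps)/2$ is then of order $\sqrt M/N$ for $K\log(2N)\le M\le N$, and of order $\sqrt{\log(2M/N)/N}$ for $N\le M\le2^N$.

For equally weighted inputs, $D(2\eps)/2$ is therefore a \textbf{sharp threshold}. Fix $\eta>0$. By (\ref{eq:sandwich}), radius $(1+\eta)D(2\eps)/2$ needs at most $\lceil\log_2(1+1/\eta)\rceil$ references, whatever the size of the dataset. By (a), radius $D(2\eps)/2-\eta$ needs $e^{\Omega(\eta^2N)}$ references as $N$ grows.

\section{Many competing models}
\label{s:many}

We now keep $B$ as the reference and increase the number of good models. Let
\[
\Gamma(u):=\min\{\EE[wq]:0\le q\le1,\ \EE[q]=u\}
\]
be the smallest loss in accuracy at which a share $u$ of the decisions can be overturned. Then $\Gamma(u)\le\eps$ is equivalent to $u\le D(\eps)$.

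\begin{proposition}[Joint Bound for $M$ Models]\label{prop:joint}
Let $\eps_1\ge\dots\ge\eps_M\ge0$ and $F_i\in R_{\eps_i}$. Let $u_k$ be the mass of the inputs on which at least $k$ of the models differ from $B$. Then
\begin{equation}\label{eq:joint}
\sum_{k=j}^M\Gamma(u_k)\le\sum_{k=j}^M\eps_k\qquad\text{for }j=1,\dots,M.
\end{equation}
If $\mu$ has no atoms, every sequence $1\ge u_1\ge\dots\ge u_M\ge0$ that satisfies (\ref{eq:joint}) arises from such models.
\end{proposition}

For $M=1$, this is \cite[Proposition~2]{holtgen2025}. For $M=2$, it gives $d(F_1,F_2)\le u_1\le D(\eps_1+\eps_2)$, the bound obtained by combining their Propositions~2 and~3. In general, it determines the tight bound for every measure of multiplicity that depends only on the distribution of the number of dissenting models. We work this out for \textbf{pairwise disagreement}.

\begin{corollary}\label{cor:pair}
The mean pairwise disagreement of $M\ge2$ models in $R_\eps$ is at most
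\[
\Delta_M(\eps):=\max\Big\{\binom M2^{-1}\sum_{1\le k\le M/2}(M+1-2k)\,D(b_k)\ :\ b_k\ge0,\ \sum_kb_k\le M\eps\Big\}.
\]
If $\mu$ has no atoms, there are $M$ models in $R_\eps$ all of whose pairwise disagreements equal $\Delta_M(\eps)$. Moreover, $\Delta_\infty\le\Delta_M\le\frac M{M-1}\Delta_\infty$, where
\[
\Delta_\infty(\eps):=2\min_{\theta\ge0}\{\theta\eps+\EE[c_\theta^2]\}.
\]
In the setting of Example~\ref{ex:uniform}, $\Delta_M(\eps)=2\sqrt{\eps(M+1)/(3(M-1))}$.
\end{corollary}

To compare with \textbf{earlier bounds}, take ten models and $\eps=1\%$ in Example~\ref{ex:uniform}, so that each model has an error rate of at most $26\%$. The formula of Singh and Castillo \cite[Proposition~1]{singh2026}, which uses only this error rate, allows a mean disagreement of $42.2\%$. The two-model bound of \cite{holtgen2025} allows $20\%$. The tight value is $12.8\%$.

\section{Discussion: Unaware and less discriminatory models}
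\label{s:fair}

A decision maker who adopts fairness through unawareness and limits disparate impact still faces a choice between models. Our bounds also measure this remaining multiplicity.

Let $U$ denote the features other than the protected attribute, and let the two groups $\mathcal A,\mathcal B$ have positive probability. As in \cite{menon2018}, both accuracy and disparate impact are affine in an unaware classifier $F(U)$:
\[
Acc(F)=P(Y=0)+\EE[Fs_0],\qquad
\DI(F):=\EE[F\mid\mathcal A]-\EE[F\mid\mathcal B]=\EE[Fs_1],
\]
where $s_0:=\EE[2Y-1\mid U]$ and $s_1:=P(\mathcal A\mid U)/P(\mathcal A)-P(\mathcal B\mid U)/P(\mathcal B)$. Let $\LL$ be the set of deterministic unaware classifiers with $\EE[Fs_0]\ge a$ and $|\DI(F)|\le\tau$. For non-zero $\lambda\in[0,\infty)\times\RR$, put
\[
f_\lambda:=\lambda_0s_0-\lambda_1s_1,\qquad
\eps_\lambda:=\EE[(f_\lambda)_+]-\lambda_0a+|\lambda_1|\tau.
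\]
Let $D_M^\lambda$ be the value of (\ref{eq:DM}) for margin $|f_\lambda|$ and tolerance $\eps_\lambda$.

\begin{proposition}[Tight Bound under Fairness Constraints]\label{prop:fair}
Suppose that some unaware classifier satisfies both constraints strictly. Then the radius of $\LL$ with $M$ deterministic unaware references is at most $\inf_\lambda D_M^\lambda$. Equality holds if the distribution of $U$ has no atoms.
\end{proposition}

The fairness requirements thus change the margin and the tolerance, while the form of the bound stays the same.

\section{Conclusion}
\label{s:concl}

We have extended the tight multiplicity bound of H\"oltgen and Oliver to any number of references and to any number of competing models. A few references, or one randomised reference, lower the worst-case disagreement from $D(\eps)$ to about $D(2\eps)/2$. On equally weighted data, any fixed further reduction takes exponentially many, and Proposition~\ref{prop:volume} says how many on every finite distribution.

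Our setting shares two limitations with \cite{holtgen2025}. The bounds require the label probabilities, and tightness refers to unconstrained classifiers, so a restricted class such as logistic regression may show less multiplicity. In addition, our references need not belong to the Rashomon set. We have not optimised the exponent in (\ref{eq:volume}) or evaluated the bounds empirically.

\section*{Ethical considerations}

The randomised reference is a device for comparing models, and our results do not argue for deciding individual cases by lottery. A small overall disagreement can also be concentrated on a small group. Closeness to an audited reference should therefore not be read as evidence that a model is fair.

\appendix

\section{Proofs}
\label{app:proofs}

We use four known results.
\begin{enumerate}
\item[(T1)] \emph{Lagrange duality.} Let $\ell$ be bounded and concave on a convex set $Q$. Let $h_1,\dots,h_m$ be affine and simultaneously positive at some point of $Q$. Then the supremum of $\ell$ subject to $h_1,\dots,h_m\ge0$ equals $\min_{\theta\ge0}\sup_Q(\ell+\sum_j\theta_jh_j)$.
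\item[(T2)] \emph{Lyapunov's theorem}, in the form of \cite{dvoretzky1951}. Let $\mu$ be atomless, let $f_1,\dots,f_m$ be integrable, and let $t_1,\dots,t_n\ge0$ be measurable functions with sum $1$. Then there is a partition $\XX_1,\dots,\XX_n$ of $\XX$ with $\EE[f_i\one_{\XX_j}]=\EE[f_it_j]$ for all $i,j$.
\item[(T3)] \emph{Efron--Stein inequality} \cite[Theorem~3.1]{boucheron2013}. A bounded function $f$ of independent variables $\xi_i$ satisfies $\operatorname{Var}f\le\sum_i\EE[\operatorname{Var}(f\mid(\xi_j)_{j\ne i})]$.
\item[(T4)] \emph{Partial colouring} \cite[Theorem~4]{lovett2015}. Let $y\in[0,1]^n$, $v_1,\dots,v_m\in\RR^n$ and $t_1,\dots,t_m\ge0$ with $\sum_je^{-t_j^2/16}\le n/16$. Then some $y'\in[0,1]^n$ has at least $n/2$ coordinates in $\{0,1\}$ and satisfies $|\langle v_j,y'-y\rangle|\le t_j\|v_j\|_2$ for all $j$. This form follows by rescaling the cube and, by compactness, letting the approximation parameter tend to zero.
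\end{enumerate}

\subsection{Results in Section~\ref{s:ref}}

\begin{proof}[Proof of Proposition~\ref{prop:centre}]
Write $\theta=\theta^*$. Since $1-2c_\theta=\min(1,\theta w)$, (\ref{eq:basic}) gives for every $F\in\Rbar_\eps$
\[
d(F,C^*)\le\EE[c_\theta]+\theta\,\EE[wq_F]\le\EE[c_\theta]+\theta\eps=\tfrac12D(2\eps).
\]
Let $q^\circ$ attain the maximum in (\ref{eq:D}) at tolerance $2\eps$. Then
\[
D(2\eps)=\EE[q^\circ]\le2\theta\eps+\EE[q^\circ(1-\theta w)]\le2\theta\eps+\EE[(1-\theta w)_+]=D(2\eps).
\]
Equality forces $q^\circ=1$ almost everywhere on $\{\theta w<1\}$. Hence $c_\theta\le q^\circ/2$ almost everywhere, so $C^*\in\Rbar_\eps$. It also follows that
\begin{equation}\label{eq:support}
\mu(\{\theta^*w<1\})\le D(2\eps).
\end{equation}
Finally, let $q_G=q^\circ/2$. Then $G\in\Rbar_\eps$ and $1-2q_G\ge0$, so every $C$ satisfies $d(G,C)\ge\EE[q_G]=D(2\eps)/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:M}]
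Take deterministic references $C_j$ and a probability vector $\alpha$. Put $T_j:=q_{C_j}$ and $c:=\sum_j\alpha_jT_j$, so that $c$ takes values in $\Sigma(\alpha)$. By (\ref{eq:basic}), $\sum_j\alpha_jd(F,C_j)=\EE[c+q_F(1-2c)]$. Thus (T1) gives
\begin{align}
\sup_{F\in\Rbar_\eps}\sum_j\alpha_jd(F,C_j)
&=\min_{\theta\ge0}\{\theta\eps+\EE[\max(c,\,1-c-\theta w)]\}\notag\\
&=\min_{\theta\ge0}\{\theta\eps+\EE[c_\theta+|c-c_\theta|]\}.\label{eq:game}
\end{align}
For the second equality, note that the two arguments of the maximum have mean $c_\theta$ if $\theta w\le1$. Otherwise the maximum is $c$ and $c_\theta=0$.

\emph{Upper bound.} Given $\theta$ and $\alpha$, choose $T_1(x),\dots,T_M(x)$ so that $c(x)$ is a point of $\Sigma(\alpha)$ nearest to $c_\theta(x)$, breaking ties in a fixed order. A minimum is at most a weighted mean, so (\ref{eq:game}) bounds $r_M(\eps)$ by the expression in braces in (\ref{eq:DM}). Hence $r_M\le D_M$.

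\emph{Tightness.} Fix any references. The value of (\ref{eq:game}) is at least $D_M(\eps)$ for every $\alpha$. The vectors $(d(F,C_j))_{j\le M}$ with $F\in\Rbar_\eps$ form a bounded convex subset of $\RR^M$. The minimax theorem, applied to its closure, gives
\begin{equation}\label{eq:minimax}
\sup_{F\in\Rbar_\eps}\min_jd(F,C_j)=\min_\alpha\sup_{F\in\Rbar_\eps}\sum_j\alpha_jd(F,C_j)\ge D_M(\eps).
\end{equation}
If $\mu$ is atomless, apply (T2) with $(t_1,t_2)=(q_F,1-q_F)$ to the functions $w$ and $1-2T_j$. This replaces any $F\in\Rbar_\eps$ by a deterministic classifier with the same accuracy and the same disagreement with each reference. Hence $r_M\ge D_M$.

\emph{Properties of $D_M$.} For $M=1$, we have $\Sigma(\alpha)=\{0,1\}$ and $\operatorname{dist}(c_\theta,\Sigma(\alpha))=c_\theta$, so $D_1=D$. Dropping the distance term in (\ref{eq:DM}) gives the first inequality in (\ref{eq:sandwich}). For the second, take $\theta=\theta^*$ and the \emph{binary weights} $\alpha_j=2^{j-1}/(2^M-1)$. Their subset sums are all multiples of $1/(2^M-1)$ in $[0,1]$. The distance term is then at most $1/(2(2^M-1))$ and vanishes outside $\{\theta^*w<1\}$. By (\ref{eq:support}),
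\[
D_M(\eps)\le\frac{D(2\eps)}2+\frac{D(2\eps)}{2(2^M-1)}=\frac{D(2\eps)}{2(1-2^{-M})}.\qedhere
\]
\end{proof}

\begin{proof}[Calculation for Example~\ref{ex:uniform}]
Here $w$ is uniform on $[0,1]$. For $\theta\ge1$, the variable $c_\theta$ is uniform on $[0,1/2]$ with probability $1/\theta$ and is zero otherwise. The set $\Sigma(\alpha)$ contains $0$ and $1$, is symmetric about $1/2$, and divides $[0,1]$ into at most $2^M-1$ gaps, of lengths $l_i$. A uniform point of $[0,1/2]$ therefore has mean distance $\sum_il_i^2/4\ge1/(4(2^M-1))$ from it, with equality for the binary weights. After minimising over $\alpha$, the objective in (\ref{eq:DM}) is
\[
\theta\eps+\frac1{4\theta(1-2^{-M})}.
\]
Its minimum is $\sqrt{\eps/(1-2^{-M})}$, attained at some $\theta\ge1$. For $\theta<1$, the objective is at least $\EE[c_\theta]\ge1/4\ge\sqrt{2\eps}$, which is no smaller.
\end{proof}

\subsection{Results in Section~\ref{s:finite}}

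We identify a deterministic classifier with the set of inputs on which it overturns $B$, and a set with its indicator vector. For a weight vector $a$, we write $a(S):=\sum_{i\in S}a_i$. If a family $\II$ of sets is closed under taking subsets, its \emph{boundary} $\partial\II$ consists of the sets outside $\II$ that enter $\II$ when a suitable single element is removed.

\begin{lemma}\label{lem:boundary}
Let $\xi\subseteq[k]$ be a random set with independent coordinates, and let $\II$ be closed under taking subsets. If $\Pr(\xi\in\II)=1/2$, then $\Pr(\xi\in\partial\II)\ge1/(4k)$.
\end{lemma}

\begin{proof}
Let $E_i$ be the event that $\xi\setminus\{i\}\in\II$ and $\xi\cup\{i\}\notin\II$. It is independent of $\xi_i$. By (T3), applied to the indicator of $\II$,
\[
\tfrac14\le\sum_i\Pr(i\in\xi)\Pr(i\notin\xi)\Pr(E_i)\le\sum_i\Pr(i\in\xi,\ E_i)\le k\Pr(\xi\in\partial\II).\qedhere
\]
\end{proof}

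\begin{proof}[Proof of Lemma~\ref{lem:count}]
The function being minimised is $Z(\gamma)=\sum_{S\subseteq[k]}e^{\gamma(b-a(S))}$, which is at least $A$. Let $\II=\{S:a(S)\le b\}$, and consider the product distribution $Q_\gamma(S)=e^{\gamma(b-a(S))}/Z(\gamma)$.

If $Q_0(\II)\ge1/2$, then $Z(0)=2^k\le2A$. Otherwise some $\gamma$ has $Q_\gamma(\II)=1/2$, because $Q_\gamma(\II)$ is continuous and tends to $1$ as $\gamma\to\infty$. The boundary of $\II$ has at most $kA$ members, each of probability at most $1/Z(\gamma)$. Lemma~\ref{lem:boundary} gives $1/(4k)\le kA/Z(\gamma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:volume}]
Write $L:=\max_kA_k/V_k$, which is at least $A_0/V_0=1$. For any reference $T$, the map $S\mapsto S\triangle(T\cap[k])$ sends the subsets of $[k]$ within distance $\delta$ of $T$ injectively to subsets of $[k]$ of mass at most $\delta$. This proves $\NN(\eps,\delta)\ge L$.

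For the upper bound, we may assume $\delta\le1$. We may also assume $w_1>0$. Indeed, adding the same sufficiently small positive number to $\eps$ and to every $w_i$ changes neither the feasible sets nor the order of the inputs, and we will not use $w_i\le1$. Put $a_i:=\mu_iw_i$.

We construct a one-parameter family of distributions over references, show that each good model is served well by one member, and then merge the family into a single distribution.

\emph{Step 1: A path of parameters.} Let
\[
Z_k(\gamma):=e^{\gamma\eps}\prod_{i\le k}(1+e^{-\gamma a_i}).
\]
The derivative of $\log Z_k$ is $\eps-\sum_{i\le k}a_i/(1+e^{\gamma a_i})$. It decreases in $k$, and for $k\ge1$ it increases strictly in $\gamma$ towards $\eps>0$. Hence $Z_k$ has a unique minimiser $\gamma_k$ on $[0,\infty)$, and $0=\gamma_0\le\gamma_1\le\dots\le\gamma_N$. Lemma~\ref{lem:count} gives $Z_k(\gamma_k)\le4N^2A_k$. For $k<N$ and $\gamma\in[\gamma_k,\gamma_{k+1}]$, it follows that
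\[
Z_k(\gamma)\le Z_{k+1}(\gamma)\le Z_{k+1}(\gamma_k)\le2Z_k(\gamma_k)\le8N^2A_k.
\]
For $\beta\ge1$, define
\[
\gamma=\gamma(\beta):=\max_{j\in[N]}\min\{\gamma_j,\beta/w_j\},\qquad
k=k(\beta):=\#\{j\in[N]:\gamma_jw_j\le\beta\}.
\]
The function $\gamma(\beta)$ is continuous. Since $\gamma_j$ and $w_j$ are non-decreasing in $j$, we have $\gamma=\max\{\gamma_k,\beta/w_{k+1}\}\le\gamma_{k+1}$ if $k<N$, and $\gamma=\gamma_N$ if $k=N$. Therefore
\begin{equation}\label{eq:path}
\gamma a_i\le\beta\mu_i\ \ (i\le k),\qquad
\gamma a_i\ge\beta\mu_i\ \ (i>k),\qquad
Z_k(\gamma)\le8N^2A_k.
\end{equation}

\emph{Step 2: Random references.} Let $\nu_\beta$ be the distribution of a random set $T$ that contains each $i$ independently with probability
\[
\pi_i(\beta):=\frac12\left(1-\frac{\tanh(\gamma a_i/2)}{\tanh(\beta\mu_i/2)}\right)_+.
\]
These probabilities are continuous in $\beta$. For $i\le k$, the bracket is non-negative by (\ref{eq:path}), and
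\[
\EE\big[e^{-\beta\mu_i|s-T_i|}\big]=e^{-\gamma a_is}\,\frac{1+e^{-\beta\mu_i}}{1+e^{-\gamma a_i}}\qquad\text{for }s\in\{0,1\}.
\]
To verify this, note that on either side the values at $s=0$ and $s=1$ have sum $1+e^{-\beta\mu_i}$ and difference $(1+e^{-\beta\mu_i})\tanh(\gamma a_i/2)$. For $i>k$, we have $\pi_i=0$, and the expectation is $e^{-\beta\mu_is}\ge e^{-\gamma a_is}$.

Fix $S$ with $a(S)\le\eps$. Multiplying over $i$, and using (\ref{eq:path}) and the first inequality of Lemma~\ref{lem:count}, we obtain for every $\beta\ge1$
\begin{equation}\label{eq:W}
W_\beta:=\EE_{\nu_\beta}\big[e^{\beta(\delta-\mu(S\triangle T))}\big]
\ge\frac{e^{\beta\delta}\prod_{i\le k}(1+e^{-\beta\mu_i})}{Z_k(\gamma)}
\ge\frac{V_k}{8N^2A_k}\ge\frac1{8N^2L}.
\end{equation}

\emph{Step 3: Choosing $\beta$ for a given model.} Let $\II:=\{\xi\subseteq[N]:\mu(\xi)\le\delta\}$. Say that $T$ \emph{nearly covers} $S$ if $S\triangle T\in\II\cup\partial\II$. We claim that for some $\beta\ge1$,
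\begin{equation}\label{eq:near}
\nu_\beta(T\text{ nearly covers }S)\ge\frac1{48N^3L}.
\end{equation}
Consider the tilted distribution
\[
\tilde\nu_\beta(T):=\nu_\beta(T)\,e^{\beta(\delta-\mu(S\triangle T))}/W_\beta.
\]
Under it, $\xi:=S\triangle T$ has independent coordinates, and $\tilde\nu_\beta(\xi\in\II)$ is continuous in $\beta$. As $\beta\to\infty$, we have $\pi_i\to1/(1+e^{\gamma_Na_i})\in(0,1)$, so $\nu_\beta(T=S)$ has a positive limit. All masses are positive, so $\tilde\nu_\beta$ concentrates on $T=S$, and $\tilde\nu_\beta(\xi\in\II)\to1$.

If $\tilde\nu_1(\xi\in\II)\ge1/2$, then $\delta\le1$ gives $\nu_1(\xi\in\II)\ge W_1/(2e)$. Otherwise, some $\beta>1$ has $\tilde\nu_\beta(\xi\in\II)=1/2$. On $\partial\II$ we have $\mu(\xi)>\delta$, and hence $\nu_\beta\ge W_\beta\tilde\nu_\beta$. Lemma~\ref{lem:boundary} then gives $\nu_\beta(\xi\in\partial\II)\ge W_\beta/(4N)$. In both cases, (\ref{eq:near}) follows from (\ref{eq:W}).

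\emph{Step 4: Merging the distributions.} Put $\bar\nu(T):=\sup_{\beta\ge1}\nu_\beta(T)$. We claim that
\begin{equation}\label{eq:merge}
\sum_T\bar\nu(T)\le17N^3.
\end{equation}
By Step 1, $[1,\infty)$ splits into at most $2N+1$ intervals on each of which $k$ is constant and either $\gamma=\gamma_k$ or $\gamma=\beta/w_{k+1}$ throughout. On an interval of the first kind, every $\pi_i$ is non-decreasing. On one of the second kind, every $\pi_i$ is non-increasing. This is clear for $i>k$. For $i\le k$, put $x=\beta\mu_i/2$ and $\rho=w_i/w_{k+1}\in(0,1]$. Then
\[
x\,\frac{d}{dx}\log\frac{\tanh(\rho x)}{\tanh x}=\frac{2\rho x}{\sinh(2\rho x)}-\frac{2x}{\sinh(2x)}\ge0.
\]
On each interval, the vector $(\lfloor N\pi_i\rfloor)_{i\le N}$ therefore moves monotonically and takes at most $N^2/2+1$ values. In total, it takes at most $6N^3$ values.

For the parameters $\beta$ that share one value, each $\pi_i$ lies in a fixed interval $[y_i,y_i+1/N]$. Thus $\nu_\beta(T)\le\prod_{i\in T}(y_i+1/N)\prod_{i\notin T}(1-y_i)$. The right-hand side sums over $T$ to $(1+1/N)^N\le e$. As $6e<17$, this proves (\ref{eq:merge}).

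\emph{Step 5: Sampling.} Normalise $\bar\nu$ to a probability distribution, which does not depend on $S$. By (\ref{eq:near}) and (\ref{eq:merge}), one draw nearly covers any given feasible $S$ with probability at least $1/(816N^6L)$. So $\lceil816N^7L\rceil$ independent draws all fail for $S$ with probability at most $e^{-N}$. There are at most $2^N$ feasible sets, so some outcome nearly covers all of them. Add to each drawn set the $N$ sets that differ from it in one element. Now every feasible $S$ is within $\delta$ of a reference, and the number of references is at most $(N+1)\cdot817N^7L\le(3N)^8L$.
\end{proof}

Proposition~\ref{prop:second} needs two variants of classical results from discrepancy theory. We include their proofs for completeness. All implied constants are absolute.

\begin{lemma}\label{lem:round}
Let $q\in[0,1]^N$, $a\in[0,\infty)^N$ and $v_1,\dots,v_m\in[-1,1]^N$. There is an $S\in\{0,1\}^N$ with $\langle a,S\rangle\le\langle a,q\rangle$ and $|\langle v_j,S-q\rangle|=O(g(m,N))$ for all $j$.
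\end{lemma}

\begin{proof}
The choice $S=0$ gives errors of at most $N$, so it suffices to achieve the second term in the definition of $g$. Start from $q$. While $n\ge32$ coordinates are fractional, apply (T4) to those coordinates, with threshold $0$ for $a$ and threshold $4\sqrt{\log_+(32m/n)}$ for each $v_j$. Its condition holds because $1+n/32\le n/16$.

Each round preserves the inner product with $a$, at least halves $n$, and changes the inner product with $v_j$ by at most $4\sqrt{n\log_+(32m/n)}$. Only rounds with $n\le n_0:=\min(N,32m)$ contribute, and at most one of them has $n\in(2^{-i-1}n_0,2^{-i}n_0]$. The total change is thus at most
\[
\sum_{i\ge0}4\sqrt{2^{-i}n_0\log(2^{i+6}m/n_0)}=O\Big(\sqrt{\min(m,N)\log(e+m/N)}\Big).
\]
Finally, round the fewer than $32$ remaining fractional coordinates down.
\end{proof}

\begin{lemma}\label{lem:signs}
For $m\ge2$ and $n\ge1$, there are a set $J\subseteq[n]$ and at most $m$ vectors $h\in\{\pm1\}^J$ such that every $s\in\{\pm1\}^J$ satisfies $\langle h,s\rangle=\Omega(g(m,n))$ for one of them.
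\end{lemma}

\begin{proof}
If $m<11n$, let $|J|=k$ be the largest power of two not exceeding $\min(n,m/2)$. Take the rows of a Hadamard matrix of order $k$ and their negatives. The squared inner products of $s$ with the rows sum to $k^2$, so some $h$ has $\langle h,s\rangle\ge\sqrt k=\Omega(g(m,n))$.

If $m\ge11n$, put $b:=\min\{n,\lfloor\log_{11}(m/n)\rfloor\}$, and let $J$ consist of $b$ blocks of size $k:=\lfloor n/b\rfloor$. A sum of $k$ independent uniform signs has second moment $k$ and fourth moment at most $3k^2$. By the Paley--Zygmund inequality and symmetry, it is at least $\sqrt k/2$ with probability at least $3/32>1/11$. For fixed $s$, a uniform $h$ therefore satisfies
\[
\langle h,s\rangle\ge b\sqrt k/2\ge\sqrt{nb/8}=\Omega(g(m,n))
\]
with probability at least $11^{-b}\ge n/m$. All of $m$ independent draws fail with probability at most $e^{-n}$. A union bound over $s$ completes the proof.
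\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
(a) Fix references $T_1,\dots,T_M$. By (\ref{eq:minimax}) and compactness, some $F\in\Rbar_\eps$ has disagreement at least $D_M(\eps)$ with all of them. Apply Lemma~\ref{lem:round} to $q_F$, with $a_i=\mu_iw_i$ and $(v_j)_i=\mu_i(1-2T_j(i))/\max_l\mu_l$. The resulting classifier lies in $R_\eps$. By (\ref{eq:basic}), each of its disagreements differs from that of $F$ by $O(g(M,N)\max_l\mu_l)$.

(b) The second inequality follows from (a) and (\ref{eq:sandwich}). For the first, put $m:=\lfloor M/2\rfloor$ and apply Lemma~\ref{lem:signs} to the $n$ inputs with $\theta^*w_i\le1/2$. Extend the vectors $h$ by zero outside $J$. Since $c_{\theta^*}\ge1/4$ on $J$, the function $c':=2c_{\theta^*}-\frac12\one_J$ takes values in $[0,1]$.

Using the binary weights, choose $m$ references whose weighted mean is within $2^{-m}$ of $c'$ at every input. Add the at most $m$ references $T_h:=(\one_J+h)/2$. They satisfy
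\[
\tfrac12(c'+T_h)=c_{\theta^*}+\tfrac14h.
\]
Fix a good model $S$ and put $s:=2S-1$. The map $\ell(u):=\EE[S+u(1-2S)]$ is affine and $1$-Lipschitz in the maximum norm, and $\ell(T)$ is the disagreement between $S$ and a reference $T$. Since a minimum is at most a weighted mean, for every $h$ the disagreement of $S$ with its nearest reference is at most
\[
\ell\big(c_{\theta^*}+\tfrac14h\big)+2^{-m}\le\frac{D(2\eps)}2-\frac{\langle h,s\rangle}{4N}+2^{-m},
\]
where we used Proposition~\ref{prop:centre}. Some $h$ has $\langle h,s\rangle=\Omega(g(m,n))=\Omega(g(M,n))$. As $g\ge1$, the term $2^{-m}$ is at most half of the resulting gain when $M\ge K\log(2N)$ and $K$ is large enough.
\end{proof}

\subsection{Results in Section~\ref{s:many}}

\begin{proof}[Proof of Proposition~\ref{prop:joint}]
Let $\kappa(x)$ be the number of models that differ from $B$ at $x$. At least $(\kappa-j+1)_+=\sum_{k\ge j}\one[\kappa\ge k]$ of them are among $F_j,\dots,F_M$. Hence
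\[
\sum_{k\ge j}\Gamma(u_k)\le\sum_{k\ge j}\EE\big[w\,\one[\kappa\ge k]\big]\le\sum_{i\ge j}\EE[wq_{F_i}]\le\sum_{i\ge j}\eps_i.
\]

For the converse, put $b_k:=\Gamma(u_k)$. We first find a distribution $(t_\sigma)$ over permutations with $\sum_\sigma t_\sigma b_{\sigma(i)}\le\eps_i$ for all $i$. If none existed, a separating hyperplane would give $\theta\in[0,\infty)^M$ with $\sum_i\theta_i\eps_i<\sum_i\theta_ib_{\sigma(i)}$ for every $\sigma$. Sort its entries as $\theta_{(1)}\le\dots\le\theta_{(M)}$ and put $\theta_{(0)}:=0$. The rearrangement inequality would then give $\sum_k\theta_{(k)}\eps_k<\sum_k\theta_{(k)}b_k$. But (\ref{eq:joint}) implies
\[
\sum_k\theta_{(k)}(\eps_k-b_k)=\sum_j(\theta_{(j)}-\theta_{(j-1)})\sum_{k\ge j}(\eps_k-b_k)\ge0.
\]

As $\mu$ is atomless, taking inputs in order of increasing margin yields nested sets $E_1\supseteq\dots\supseteq E_M$ with $\mu(E_k)=u_k$ and $\EE[w\one_{E_k}]=b_k$. By (T2), there is a partition $(\XX_\sigma)$ in which $\XX_\sigma$ carries the share $t_\sigma$ of each of these $2M$ integrals. On $\XX_\sigma$, let $F_i$ overturn $B$ exactly on $E_{\sigma(i)}$. Then $F_i$ loses $\sum_\sigma t_\sigma b_{\sigma(i)}\le\eps_i$ in accuracy, and $\{\kappa\ge k\}=E_k$.
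\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pair}]
At each input, $\kappa(M-\kappa)=\sum_{k\le\kappa}(M+1-2k)$ pairs of models disagree. The mean pairwise disagreement is therefore $\binom M2^{-1}\sum_k(M+1-2k)u_k$. The terms with $k>M/2$ are non-positive. With $b_k=\Gamma(u_k)$, we have $u_k\le D(b_k)$, and (\ref{eq:joint}) gives $\sum_kb_k\le M\eps$. This proves the bound.

Conversely, take a maximiser $(b_k)$, which we may sort in non-increasing order. Put $u_k=D(b_k)$ for $k\le M/2$ and $u_k=0$ otherwise. Use the construction of the previous proof with $t_\sigma=1/M!$. Each model loses $\frac1M\sum_k\Gamma(u_k)\le\eps$ in accuracy. By symmetry, all pairs have the same disagreement, which is $\Delta_M(\eps)$.

By (T1), $\Delta_\infty(\eps)$ is the supremum of $2\EE[q(1-q)]$ subject to $0\le q\le1$ and $\EE[wq]\le\eps$. Both $\Delta_M$ and $\Delta_\infty$ depend only on the distribution of $w$, so we may take $\mu$ to be atomless. For any $M$ good models, $q=\kappa/M$ is feasible, and their mean disagreement is $\frac M{M-1}\cdot2\EE[q(1-q)]$. Hence $\Delta_M\le\frac M{M-1}\Delta_\infty$. In the other direction, let $M$ models overturn $B$ independently with a feasible probability $q$. Apply (T2) with the probabilities of the $2^M$ patterns to the functions $1$ and $w$. This gives deterministic good models with pairwise disagreement $2\EE[q(1-q)]$, so $\Delta_M\ge\Delta_\infty$.

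In Example~\ref{ex:uniform}, $D(b)=\min(\sqrt{2b},1)$. The stated formula follows from the Cauchy--Schwarz inequality and $\sum_{k\le M/2}(M+1-2k)^2=M(M^2-1)/6$. Equality holds for $b_k$ proportional to $(M+1-2k)^2$, and these values satisfy $b_k\le6\eps\le1/2$.
\end{proof}

\subsection{Results in Section~\ref{s:fair}}

\begin{proof}[Proof of Proposition~\ref{prop:fair}]
All classifiers in this proof are functions of $U$. Any classifier that satisfies both constraints also satisfies $\EE[Ff_\lambda]\ge\lambda_0a-|\lambda_1|\tau$. This is equivalent to
\begin{equation}\label{eq:surrogate}
\EE\big[\,|f_\lambda|\cdot|F-\one[f_\lambda>0]|\,\big]\le\eps_\lambda.
\end{equation}
A strictly feasible classifier satisfies (\ref{eq:surrogate}) strictly, so $\eps_\lambda>0$. The proof of Proposition~\ref{prop:M} uses only that $B$ is deterministic, that $w$ is bounded and non-negative, and that $\eps>0$. It therefore applies to the set defined by (\ref{eq:surrogate}), which contains $\LL$. This gives the upper bound.

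For equality, fix references $C_j$ and a probability vector $\alpha$. Let $v$ be the supremum of $\ell(F):=\sum_j\alpha_jd(F,C_j)$ over the randomised classifiers that satisfy both constraints. By (T1), there are $\lambda_0,\lambda_+,\lambda_-\ge0$ such that, with $\lambda_1:=\lambda_+-\lambda_-$, every classifier $F$ satisfies
\[
v\ge\ell(F)+\EE[Ff_\lambda]-\lambda_0a+(\lambda_++\lambda_-)\tau.
\]
Hence $\ell(F)\le v$ whenever (\ref{eq:surrogate}) holds. If $\lambda=0$, then $\ell\le v$ everywhere, and we may replace $\lambda$ by any admissible non-zero vector. By (\ref{eq:game}), $v\ge D_M^\lambda\ge\inf_{\lambda'}D_M^{\lambda'}$.

This holds for every $\alpha$. As in (\ref{eq:minimax}), the supremum of $\min_jd(F,C_j)$ over the feasible randomised classifiers is thus at least $\inf_\lambda D_M^\lambda$. Finally, (T2) applied to $s_0$, $s_1$ and the functions $1-2C_j$ makes any such classifier deterministic without changing its accuracy, its disparate impact or its disagreements with the references.
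\end{proof}

\end{document}
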